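\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vin}[1]{#1^{\mathrm{in}}}
\newcommand{\vout}[1]{#1^{\mathrm{out}}}

\begin{document}

\begin{center}
{\Large \textbf{Simpler Proofs for $L_{0,p}$ Isotonic Regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract:~}
An $L_{0,p}$ isotonic regression changes as few data values as possible and, subject to this, has the least $L_p$ error.
Stout showed how to compute one for $p=\infty$ on arbitrary dags and multidimensional orders, and for $p\in\{1,2,\infty\}$ on linear orders.
We give short, self-contained proofs of these theorems.
For $p=\infty$ the regression is given by one formula, and the vertices to keep are read from one maximum flow, which also saves a factor of $\log n$.
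For $p=2$ an identity separates the lower and upper constraints on each gap between kept vertices, so the ordinary pool adjacent violators algorithm suffices.

\section{Introduction}

The repair cost of a machine should not fall as its age and hours of use increase, yet records will contain exceptions.
If these are clerical errors, it is natural to correct as few records as possible, and then to make the corrections as small as possible.

Formally, let $G=(V,E)$ be a dag with $n$ vertices and $m$ edges, defining a partial order $\preceq$, and let $f:V\to\mathbb{R}$.
The set $\Lab$ of allowed values is either $\mathbb{R}$ or a sorted finite set containing the values of $f$.
In the first case $\ell$ is the number of distinct values of $f$, and in the second $\ell=|\Lab|$.
We assume that $\ell\ge2$ and that arithmetic operations take unit time.
A function $g:V\to\Lab$ is \textit{isotonic} if $u\preceq v$ implies $g(u)\le g(v)$, and it \textit{keeps} a set $C$ if $g=f$ on $C$.
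An \textit{$L_0$ regression} is an isotonic function keeping as many vertices as possible.
An \textit{$L_{0,p}$ regression} is an $L_0$ regression for which $\|f-g\|_p$ is least.

The main result of Stout~\cite{Stout} is that $L_{0,p}$ regressions can be found efficiently.
It is stated there in three parts: Theorem~3 for dags, Theorem~7 for multidimensional orders, and Theorem~11 for linear orders.
We prove all three, with the same or better time bounds, as Theorems~\ref{thm:dag}, \ref{thm:multi} and~\ref{thm:line}.
Three steps of the original argument are replaced.
\begin{enumerate}
\item For $p=\infty$, \cite{Stout} builds an unconstrained regression, computes a window at each vertex, trims the regression to the windows, and treats finite $\Lab$ by a separate argument.
Here one prefix maximum gives the answer for every $\Lab$ (Lemma~\ref{lem:formula}).
\item To choose the kept set, \cite{Stout} runs a binary search over minimum flow problems with lower bounds.
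Here it is found by reachability from the source after one ordinary maximum flow (Theorem~\ref{thm:dag}).
\item For $p=2$, \cite{Stout} follows a staircase of potential successors, merging level sets while trimming them to a moving upper bound.
Here an identity (Lemma~\ref{lem:gap}) removes the interaction between merging and trimming.
\end{enumerate}
The remaining steps are known.
They are credited where they appear and are proved in full, so nothing from~\cite{Stout} is assumed.
Beyond textbook algorithms, the only result we quote is the max-flow min-cut theorem.

\section{Background} \label{sec:background}

A pair $(u,v)$ is \textit{violating} if $u\prec v$ and $f(u)>f(v)$, and a set is \textit{$f$-isotonic} if it contains no violating pair.
A set kept by an isotonic function is $f$-isotonic, and Lemma~\ref{lem:formula} below includes the converse.
Hence the $L_0$ regressions are the isotonic functions that keep a maximum $f$-isotonic set.

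A \textit{violator dag} is a dag $\widehat G$, with $\widehat n$ vertices and $\widehat m$ edges, whose vertices include $V$ and in which distinct $u,v\in V$ are joined by a path from $u$ to $v$ iff $(u,v)$ is violating.
Feelders, Velikova and Daniels~\cite{FVD} found maximum $f$-isotonic sets by applying the minimum flow method in~\cite{Mohring} to such a dag.
Rademaker, De Baets and De Meyer~\cite{RBM} added secondary objectives for finite $\Lab$.
We use instead Fulkerson's bipartite construction for antichains~\cite{Fulkerson}, in a form that needs no transitive closure.

The network has a source $s$, a sink $z$, and two vertices $\vin x,\vout x$ for each vertex $x$ of $\widehat G$.
Its edges are
\begin{itemize}
\item $\vin x\to\vout x$ for each vertex $x$, and $\vout x\to\vin y$ for each edge $(x,y)$ of $\widehat G$, all of infinite capacity ($n+1$ is enough);
\item $s\to\vout v$ and $\vin v\to z$ for each $v\in V$, of capacity 1.
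\end{itemize}
A \textit{cut} is a vertex set $X$ containing $s$ but not $z$.
Put $C(X)=\{v\in V:\vout v\in X,\ \vin v\notin X\}$.

\begin{lemma} \label{lem:cuts}
The maximum $f$-isotonic sets are exactly the sets $C(X)$ with $X$ a minimum cut.
\end{lemma}
\textit{Proof:}~
Let $X$ have finite capacity.
Since $\vin v\in X$ implies $\vout v\in X$, each $v\in V$ contributes 0 to the capacity if $v\in C(X)$ and 1 otherwise.
So the capacity is $n-|C(X)|$.
For a violating pair $(u,v)$, infinite edges lead from $\vout u$ to $\vin v$, so $C(X)$ is $f$-isotonic.

Conversely, given an $f$-isotonic $C$, let $X$ consist of $s$ and everything reachable along infinite edges from $\{\vout u:u\in C\}$.
This cut has finite capacity.
It contains no $\vin v$ with $v\in C$, since a path to $\vin v$ would give a violating pair in $C$.
Thus $C\subseteq C(X)$.~$\Box$
\medskip

As in~\cite{Stout}, $\T(\widehat n,\widehat m)$ denotes the time to find a maximum flow in a network of this size, that is, with $O(\widehat n)$ vertices and $O(\widehat n+\widehat m)$ edges.
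It is at least $\widehat n+\widehat m$.

The capacity of a cut equals the value of a flow plus the residual capacity leaving the cut.
So, by the max-flow min-cut theorem, once a maximum flow is fixed, \textit{a cut is minimum iff no residual edge leaves it}.
This is the description of all minimum cuts used by Picard and Queyranne~\cite{PQ}.

\section{Secondary Optimality for $p=\infty$} \label{sec:infty}

\subsection{A Fixed Kept Set}

Let $U(v)=\max_{u\preceq v}f(u)$ and $D(v)=\min_{w\succeq v}f(w)$, and define
$$
e(v,x)=\max\{U(v)-x,\ x-D(v)\},\qquad r(v)=e(v,f(v)),\qquad t_0=\max_{v\in V}\,\min_{x\in\Lab}e(v,x).
$$
Write $r(C)=\max_{v\in C}r(v)$.
This is the trim error of~\cite{Stout}, and for $\Lab=\mathbb{R}$ the optimal error in the next lemma was found there.
Our proof applies the standard feasibility construction for weighted $L_\infty$ regression (see~\cite[Section~2]{StoutInf}), with tolerance zero on $C$.

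\begin{lemma} \label{lem:formula}
Let $C$ be nonempty and $f$-isotonic, let $t=\max\{t_0,r(C)\}$, and let $\tau$ be 0 on $C$ and $t$ elsewhere.
The least $L_\infty$ error of an isotonic function keeping $C$ is $t$, and it is attained by
$$
g(v)=\max_{u\preceq v}\,\bigl(f(u)-\tau(u)\bigr),\quad\text{rounded up to }\Lab .
$$
\end{lemma}
\textit{Proof:}~
An isotonic function with value $x$ at $v$ is at most $x$ below $v$ and at least $x$ above $v$, so its error is at least $e(v,x)$.
This gives the lower bound.

The function $g$ is isotonic and $g\ge f-\tau$.
To see that $g\le f+\tau$, it suffices to find a member of $\Lab$ in $[f(u)-\tau(u),\,f(v)+\tau(v)]$ whenever $u\preceq v$.
If $u,v\in C$ take $f(u)$.
If just one of them is in $C$ take its value, which works because $f(u)-f(v)\le r(C)$.
If neither is, take $x\in\Lab$ with $e(v,x)\le t_0$.~$\Box$
\medskip

The functions $U$, $D$ and $g$ each take one pass over $G$ in topological or reverse topological order.
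The minimum in $t_0$ is attained at an allowed value nearest to $(U(v)+D(v))/2$.
So all of these take $O(n+m)$ time, plus $O(n\log\ell)$ for rounding if $\Lab$ is finite.
Theorems~\ref{thm:dag} and~\ref{thm:multi} are stated for $\Lab=\mathbb{R}$, and hold for finite $\Lab$ with this term added.

\subsection{Choosing the Kept Set}

\begin{theorem} \label{thm:dag}
Given $G$, $f$ and a violator dag $\widehat G$, an $L_{0,\infty}$ regression can be found in $O(\T(\widehat n,\widehat m)+n\log n+m)$ time.
\end{theorem}
\textit{Proof:}~
By Lemmas~\ref{lem:cuts} and~\ref{lem:formula} we need a minimum cut $X$ for which $r(C(X))$ is least.
Find a maximum flow and give every edge of its residual graph \textit{width} $\infty$.
For each $v\in V$ add an edge $\vout v\to\vin v$ of width $r(v)$.
The widest edge leaving a cut $Y$ now has width $r(C(Y))$ if $Y$ is a minimum cut, and width $\infty$ otherwise.
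In particular some edge leaves every cut, so $z$ is reachable from $s$.

Let $\rho$ be largest such that $z$ is reachable from $s$ along edges of width $\ge\rho$.
It is finite because the flow is maximum.
Every cut is left by an edge of width $\ge\rho$, so $r(C(Y))\ge\rho$ for every minimum cut $Y$.
Let $X$ be the set reachable from $s$ along edges of width $>\rho$.
Then $z\notin X$, and all edges leaving $X$ have width $\le\rho$.
Hence $X$ is a minimum cut with $r(C(X))\le\rho$, as required.

To find $\rho$, search from $s$, inserting the added edges in decreasing order of width and resuming the search after each, until $z$ is reached.
After sorting this takes linear time, as does the search for $X$.~$\Box$
\medskip

The bound in~\cite{Stout} is $\Theta(\T(\widehat n,\widehat m)\log n)$.
That algorithm also makes $\Theta(m)$-time passes over $G$, which it counts as dominated by the other steps.

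\section{Multidimensional Orderings}

Now let $V$ be a set of $n$ points in a product of $d$ linear orders, compared coordinate-wise.
All that is needed is a small dag for the order and a small violator dag.
Such dags are due to Stout~\cite{StoutMulti}, and the use of $f$ as an extra coordinate is from~\cite{Stout}.
We build them by Bentley's divide-and-conquer~\cite{Bentley}.

\begin{lemma} \label{lem:steiner}
Fix $k\ge2$, and take $n$ points in $\mathbb{R}^k$, no two of which agree in any coordinate.
In $O(n\log^{k-1}n)$ time one can build a dag containing the points, in which one point reaches another iff it is smaller in every coordinate.
\end{lemma}
\textit{Proof:}~
The procedure $\mathrm{join}(A,B,j)$ connects $a\in A$ to $b\in B$ through new vertices exactly when $a$ is smaller in the first $j$ coordinates.
We call $\mathrm{join}(V,V,k)$, where $V$ is the set of points.
If $|A\cup B|\le1$ it does nothing.
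Otherwise, if $j>1$, it splits $A\cup B$ at the median of coordinate $j$ and calls
$$
\mathrm{join}(A_{\rm low},B_{\rm low},j),\qquad
\mathrm{join}(A_{\rm high},B_{\rm high},j),\qquad
\mathrm{join}(A_{\rm low},B_{\rm high},j-1).
$$
If $j=1$ then $A$ and $B$ are disjoint.
In this case it makes a directed path of new copies of $A\cup B$, ordered by the first coordinate, with an edge from each $a\in A$ to its copy and an edge to each $b\in B$ from its copy.

Every path between points is a concatenation of these connections, so by transitivity there are no cycles or unwanted paths.
With presorted lists, the time on $N$ points satisfies $S_1(N)=O(N)$ and $S_j(N)\le2S_j(N/2)+S_{j-1}(N)+O(N)$, which gives the bound.~$\Box$

\begin{theorem} \label{thm:multi}
For fixed $d\ge2$, an $L_{0,\infty}$ regression on $n$ points in $d$ dimensions, and hence an $L_0$ regression, can be found in $O(\T(n\log^dn,\,n\log^dn))$ time.
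\end{theorem}
\textit{Proof:}~
Replace each coordinate by its rank, breaking ties by the lexicographic order of the points.
Then $u\prec v$ iff $u$ is smaller in all $d$ ranks.
Add a further rank by decreasing $f$, breaking ties by reverse lexicographic order.
Then $(u,v)$ is violating iff $u$ is smaller in all $d+1$ ranks.
Lemma~\ref{lem:steiner} with $k=d+1$ gives $\widehat G$.
With $k=d$ it gives a dag for computing $U$, $D$ and $g$, in which the new vertices merely pass on maxima or minima.
Now apply Theorem~\ref{thm:dag}.~$\Box$

\section{$L_{0,p}$ Regression on Linear Orders}

\begin{theorem} \label{thm:line}
On a linear order, an $L_{0,p}$ regression can be found in $O(n\ell)$ time for $p\in\{1,2\}$ and in $O(n\log\ell)$ time for $p=\infty$.
This holds both for $\Lab=\mathbb{R}$ and for finite $\Lab$.
\end{theorem}

Take $V=\{1,\ldots,n\}$.
Let $\lambda_1<\cdots<\lambda_\ell$ be the members of $\Lab$ if it is finite, and the values of $f$ otherwise.
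They can be listed in $O(n\log\ell)$ time.
The substantial case is $p=2$ with $\Lab=\mathbb{R}$.
The recurrences for the other cases are essentially those of~\cite{Stout}.

\subsection{$p=1$, and $p=2$ with Finite $\Lab$}

Let $A(i,k)$ be the lexicographically least pair (number of changes, sum of $p$th powers of errors) over isotonic functions on $1,\ldots,i$ with values among $\lambda_1,\ldots,\lambda_k$.
With $A(0,k)=(0,0)$ and, for $i>0$, $A(i,0)=(\infty,\infty)$, we have
$$
A(i,k)=\min\Bigl\{A(i,k-1),\ \ A(i-1,k)+\bigl(\mathbf{1}[f(i)\ne\lambda_k],\ |f(i)-\lambda_k|^p\bigr)\Bigr\}.
$$
Tracing back from $A(n,\ell)$ settles finite $\Lab$ in $O(n\ell)$ time.

It also settles $p=1$ with $\Lab=\mathbb{R}$.
Suppose a level set of an isotonic function has a value $x$ that is not a value of $f$.
The $L_1$ error is affine in $x$ until $x$ meets a value of $f$ or of another level set, so $x$ can be moved to such a value without increasing the error.
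No kept vertex is lost, and repeating this leaves only values of $f$.

\subsection{$p=2$ with $\Lab=\mathbb{R}$}

The pool adjacent violators algorithm, PAV~\cite{Ayer}, scans an interval in either direction and maintains a stack of blocks.
It pushes each vertex as a new block, and merges the top two blocks for as long as the left one has mean at least that of the right one.
It takes linear time.
At any stage, let $h$ be the isotonic function that gives each scanned vertex the mean of $f$ on its block.
The following property is classical (see~\cite{BBBB}).
What matters here is that no term of~(\ref{eq:gap}) involves both $a$ and $b$.

\begin{lemma} \label{lem:gap}
On a given interval, $h$ does not depend on the direction of the scan.
For $a\le b$, the least squared error of an isotonic function with values in $[a,b]$ is
\begin{equation} \label{eq:gap}
\|f-h\|_2^2+\|(a-h)_+\|_2^2+\|(h-b)_+\|_2^2 ,
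\end{equation}
where $x_+=\max\{x,0\}$, and it is attained by clipping $h$ to $[a,b]$.
We allow $a=-\infty$ and $b=\infty$.
\end{lemma}
\textit{Proof:}~
Every prefix of a block has mean at least that of the block; equivalently, every suffix has mean at most that of the block.
Merging preserves this, because a split of the merged block cuts off a prefix of the left block or a suffix of the right one, and the new mean lies between the old ones.
Hence the partial sums $P_k=\sum_{i\le k}(f(i)-h(i))$ are nonnegative, and vanish at the ends of blocks.
For isotonic $g$, summation by parts gives
$$
\|f-g\|_2^2-\|f-h\|_2^2-\|h-g\|_2^2\;=\;2\sum_k P_k\,\bigl(g(k+1)-g(k)\bigr)\;\ge\;0,
$$
with equality if $g$ is constant on blocks.
So $h$ is the unique least squares regression, whichever way it was computed.
The clipped $h$ is constant on blocks and minimizes $\|h-g\|_2$ among functions with values in $[a,b]$, which gives~(\ref{eq:gap}).~$\Box$
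\medskip

Put $f(0)=-\infty$ and $f(n+1)=\infty$.
Call a pair $i<j$ a \textit{link} if $f(i)\le f(j)$ and neither of these values occurs in the gap $i+1,\ldots,j-1$.
Its weight is~(\ref{eq:gap}) on that gap, with $a=f(i)$ and $b=f(j)$; an empty gap has weight 0.

The interior vertices of a path of links from 0 to $n+1$ form an $f$-isotonic set.
Conversely, a maximum $f$-isotonic set gives such a path, since a vertex in a gap that repeated an end value could be added to the set.
Once the set is fixed, its gaps are fitted independently.
So we need the lightest path among those with the most links.
This is a shortest path problem in a dag, and takes time linear in the number of links.

To obtain the weights, run PAV in both directions from every vertex, as is done from the two ends in unimodal regression~\cite{StoutUni}.
\begin{itemize}
\item For each $i$, scan $i+1,i+2,\ldots$, stopping before the next occurrence of $f(i)$ or after $n$.
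After each step record $\|f-h\|_2^2+\|(f(i)-h)_+\|_2^2$.
\item For each $j$, scan $j-1,j-2,\ldots$, stopping before the previous occurrence of $f(j)$ or after 1.
After each step record $\|(h-f(j))_+\|_2^2$.
\end{itemize}
Each recorded quantity is a sum over blocks.
If a block stores its size and its sums of $f$ and $f^2$, the quantity is updated in constant time per push or merge.
Scans in one direction from vertices of equal value are disjoint, so all the scans take $O(n\ell)$ time.

A pair $i<j$ with $f(i)\le f(j)$ is a link iff its gap is covered both by the rightward scan from $i$ and by the leftward scan from $j$.
Its weight is then the sum of the two numbers recorded for that gap.
Thus the links and their weights are listed in $O(n\ell)$ time.
Finally, running PAV on the gaps of the best path and clipping gives the regression in $O(n)$ time.

\subsection{$p=\infty$}

By Lemma~\ref{lem:formula} we need a longest nondecreasing subsequence $C$ for which $r(C)$ is least.
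Compare pairs $(|C|,r(C))$ by preferring a larger first entry and then a smaller second one.
The best pair for a subsequence ending at $j$ is $(c+1,\max\{q,r(j)\})$, where $(c,q)$ is the best among $(0,0)$ and the pairs of those $i<j$ with $f(i)\le f(j)$.

Keep a balanced tree with leaves $\lambda_1,\ldots,\lambda_\ell$, each node storing the best pair so far for a value in its subtree.
Each $j$ needs one prefix query and one update, taking $O(\log\ell)$ time.
Predecessor pointers give $C$, and Lemma~\ref{lem:formula} gives the regression for either kind of $\Lab$.
All cases of Theorem~\ref{thm:line} are now proved.~$\Box$

\section{Final Remarks}

The proof of Theorem~\ref{thm:dag} uses nothing about the numbers $r(v)$.
For any costs on the vertices, one maximum flow therefore finds a maximum $f$-isotonic set whose largest cost is least.
The path and cut argument is an instance of bottleneck duality~\cite{EF}, and inserting edges in sorted order into a residual graph is familiar from bottleneck flow problems~\cite{PZ}.
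Here the flow never has to be augmented, because the first augmenting path already marks the point where $L_0$ optimality would be lost.

The algorithm for $p=2$ stores the results of its scans, so it uses $O(n\ell)$ space, where the scan in~\cite{Stout} needs only $O(n)$.
The theorem stated there concerns time alone.
We have not treated the further variants in~\cite{Stout}: $p\in\{1,2\}$ with a prescribed kept set on a dag, ordinal secondary criteria, and penalized regression.

\end{document}
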